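# Segment or Dilute: The Power of Moving Target Defense, up to a Universal Constant, on Bounded-Degree Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Moving Target Defense (MTD) keeps reconfiguring a network so that an infection cannot persist. Han, Lu and Xu asked how much exposure such a defense can tolerate, and analyzed particular switching rules in a mean-field model. We study this question for the exact stochastic SIS epidemic and for all schedules that do not observe the infection. Exposure is the portion of time each link is open. The infection must die out uniformly over a family of undirected networks with bounded degrees and rates.

We prove that, up to a universal constant, only two mechanisms matter: rotating among partitions into segments of bounded size, and diluting the links until the spectral threshold holds. Every mixture of the two can be realized with arbitrarily small loss, and no schedule beats the best mixture by more than a factor of 12. With a common attack rate $\gamma$, cure rate $\beta$ and required portion of time, rotating segments alone is optimal within a factor $1+2\beta/\gamma$. This identifies exactly the families on which MTD can keep every link open almost all the time, whatever the attack rate.

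**Keywords:** moving target defense, cyber epidemic dynamics, contact process, segmentation, epidemic threshold

## 1 Introduction

Han, Lu and Xu [1] proposed measuring MTD by the portion of time a system can remain exposed while every infection is still wiped out. Their analysis treats the nodes as independent and considers given configurations under Markov switching. It leaves open what the best possible defense achieves against the actual epidemic, and which features of the network decide this.

The independence assumption matters here. The mean-field equation lets an infection persist forever in a small isolated group of computers, whereas the actual infection dies there. A moving defense can exploit this difference.

### 1.1 Our Contributions

We consider families of undirected networks with bounded degrees and rates. The defender may close or throttle links and vary cure rates within an average budget. Any deterministic or random rule is allowed, provided it does not observe the infection. Convergence to the clean state must be uniform over the family and over the time of the attack.

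First, we characterize within a factor of 12 which link availabilities can be sustained (Theorem 1). The factor does not depend on the degree bound or the rates, which may be heterogeneous. The main part is the converse: from any successful defense we extract a random segmentation and a subthreshold weighting that together account for the availability of every link.

Second, for homogeneous rates and a common availability, we determine the power of MTD within a factor $1+2\beta/\gamma$ (Theorem 2). As $\gamma/\beta\to\infty$ it converges to a combinatorial quantity $\varphi$. We have $\varphi=1$ for bounded-degree planar networks and $\varphi=2/d$ for $d$-regular networks of unbounded girth. The availability allowed by the spectral threshold tends to $0$ in this limit.

### 1.2 The Science

A measure of a class of defenses needs a limit that holds for every member of the class, together with a defense that approaches that limit. Theorem 1 supplies both. It also tells a designer that, in this model, any technique beyond segmentation and dilution gains at most a constant factor.

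### 1.3 Related Work

On static networks, Ganesh, Massoulié and Towsley [2] give a spectral condition for fast extinction and an isoperimetric condition for slow extinction. On switching networks, sufficient conditions for extinction come from mean-field or linear comparison systems [1, 3, 4]. Speidel et al. [5] give evidence that switching cannot improve on the mean-field threshold of the averaged undirected network, and observe that stochastic effects can reverse this.

The closest work on the exact process is by Linker and Remenik [6]. On $\mathbb Z$, with links independently open with probability $p<1$, they show that sufficiently slow updating defeats any given infection rate. Related dynamic environments are treated in [7, 8]. These works fix the law of the environment. We know of no earlier result that optimizes over all schedules on general bounded-degree networks.

Random partitions into bounded parts are studied as *fractional fragility* [9] and in connection with Property A [10]. Several of our tools are borrowed. Lemma 1 adapts Vanneuville's stochastic comparison for percolation [11]. Our partitions use correlated sampling [12], and the estimate in Lemma 2 is a form of the Poisson matching lemma [13]. Random layering goes back to Baker [14]. Lemma 3 builds on weighted path counting [15] and size-biasing along a path [16].

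Section 2 defines the model and the measure. Section 3 treats arbitrary rates and Section 4 treats fast attacks. Sections 5 and 6 give limitations and conclusions.

## 2 Stochastic Cyber Epidemic Model Accommodating MTD

### 2.1 Networks and Schedules

A *network* is a finite connected undirected graph $G=(V,E)$ with $E\ne\emptyset$, an attack rate $\gamma_e$ on each link and a cure budget $\beta_v$ at each node. Throughout, $\mathcal G$ is a family of networks with degrees at most $\Delta$ and all $\gamma_e,\beta_v\in[1/B,B]$. The constants $\Delta$ and $B\geq1$ are arbitrary.

A *schedule* on $G$ is a jointly measurable random process with values $F_e(t)\in[0,1]$ and $b_v(t)\in[1/B,B]$. Given the schedule, the infected set $\xi_t$ is a Markov process. An infected node $u$ infects a neighbor $v$ at rate $a_{uv}(t)=\gamma_{uv}F_{uv}(t)$, and an infected node $v$ is cured at rate $b_v(t)$. This covers dynamic structures, dynamic parameters and their combination. Write $A(t)$ for the symmetric matrix $(a_{uv}(t))$.

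We use the graphical representation [17]: independent Poisson *arrows* $u\to v$ of rate $a_{uv}(t)$ and *cure marks* of rate $b_v(t)$. For fixed rates, let $P_{s,t}(o,v)$ be the probability that $v\in\xi_t$ when $\xi_s=\{o\}$. The following facts are standard.

* **(F1)** The process increases with $a$ and decreases with $b$. The process started from a set is the union of those started from its elements. Hence $P_{s,t}\le P_{s,r}P_{r,t}$ entrywise for $s\le r\le t$.
* **(F2)** Reversing time and all arrows gives the representation for the time-reversed rates. This transposes $P$.
* **(F3)** The column sums $z_v(t)=\sum_oP_{s,t}(o,v)$ are at most the solution of $\dot z=(A(t)-\operatorname{diag}b(t))z$, $z(s)=\mathbf 1$. In time $T$, the expected number of $k$-arrow paths from a given node, or to it, is at most $(B\Delta T)^k/k!$.

### 2.2 Two Mechanisms

A *demand* $p$ assigns a number $p_e\in[0,1]$ to every link of every network in $\mathcal G$. Inequalities between demands hold link by link.

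A random partition of $V$ defines a vector $\theta$ by $\theta_{uv}=\Pr(u,v\text{ lie in the same part})$. Let $\Theta_M(G)$ be the convex polytope of vectors arising from random partitions whose parts have at most $M$ nodes. For a demand $q$, let $\Gamma(q)$ be the symmetric matrix with entries $\gamma_{uv}q_{uv}$ on links and $0$ elsewhere.

**Definition 1 (segmentation and dilution).** A demand is *segmentable* if there is a single $M$ such that, on every $G\in\mathcal G$, it is at most some vector of $\Theta_M(G)$. A demand $q$ is *subthreshold* if, on every $G\in\mathcal G$,
$$x^\top\Gamma(q)x\le\sum_v\beta_vx_v^2\qquad\text{for all }x\in\mathbb R^V.$$

For homogeneous rates and constant $q$, the second condition is the familiar $q\gamma\lambda_1(G)\le\beta$, where $\lambda_1(G)$ is the largest adjacency eigenvalue.

### 2.3 Measuring the Power of MTD

A schedule *meets* $p$ if, for all $e$ and $v$,
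$$\liminf_{H\to\infty}\frac1H\int_0^H\mathbb EF_e(t)\,dt\ge p_e,\qquad \limsup_{H\to\infty}\frac1H\int_0^H\mathbb Eb_v(t)\,dt\le\beta_v.$$
Let $i_v(s,t)$ be the probability, averaged over the schedule, that $v$ is infected at time $t$ if all nodes are infected at time $s$.

**Definition 2 (power of MTD).** A demand $p$ is *securable* if each $G\in\mathcal G$ has a schedule meeting $p$ such that
$$\iota(T):=\sup_{G\in\mathcal G}\ \sup_{v\in V}\ \sup_{s\ge0}\ i_v(s,s+T)\longrightarrow0\qquad(T\to\infty).$$
The *power* $\pi^*$ is the supremum of the constant securable demands.

**Remark.** This is a link-by-link version of the measure in [1]. A system that spends a portion $\pi$ of its time fully exposed meets the constant demand $\pi$. The supremum over $s$ lets the attacker choose when to strike. The supremum over $G$ is needed because the stochastic epidemic eventually dies on any one finite network.

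**Table 1: Main notation**

| Symbol | Meaning |
|---|---|
| $\Delta,\ B$ | bounds on degrees and rates |
| $F_e(t),\ b_v(t)$ | openness of link $e$, cure rate of node $v$ |
| $P_{s,t}(o,v)$ | probability that $o$ at time $s$ infects $v$ at time $t$ |
| $p,\ \theta,\ q$ | general, segmentable and subthreshold demands |
| $O(\varepsilon)$ | at most $C\varepsilon$, with $C$ depending only on $B,\Delta$ |

## 3 Power of MTD at Arbitrary Attack Rates

**Theorem 1.** *Let $\mathcal G$ be a family of undirected networks with bounded degrees and rates, as in Section 2.1.*

*(a) Let $\theta$ be segmentable, $q$ subthreshold, $\alpha\in[0,1]$ and $\varepsilon\in(0,1)$. Then $(1-\varepsilon)(\alpha\theta+(1-\alpha)q)$ is securable. The schedules can be deterministic and periodic, with $F_e\in\{0,1\}$, $b_v\equiv\beta_v$ and exponentially decaying $\iota$.*

*(b) If $p$ is securable, there are a segmentable $\theta$ and a subthreshold $q$ with*
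$$p\le 8\theta+4q.\tag{1}$$
*Moreover, for each $\delta\in(0,1)$ there are such $\theta$ and $q$ with*
$$(1-\delta)p\le 2\delta^{-2}\theta+q.\tag{2}$$

*In particular, let $\pi_0$ be the supremum of the constant demands lying below some mixture $\alpha\theta+(1-\alpha)q$. Then*
$$\pi_0\le\pi^*\le12\,\pi_0.$$

Inequality (2) says that where segmentation contributes little, the spectral threshold is nearly exact for every schedule.

### 3.1 Algorithm for Launching Near-Optimal MTD

Set
$$\varepsilon_1=\frac{\varepsilon}{2B^2\Delta},\quad \rho=\frac{\varepsilon}{4B},\quad R=\frac{B^2}{\varepsilon_1},\quad L=\frac{\log R}{\varepsilon},\quad D=B(\Delta R+1),\quad \tau=\frac{\rho}{D^2}.$$
A *routine* is a deterministic schedule of period $\tau$ with $b_v\equiv\beta_v$.

> **Algorithm 1: Rotating segments and diluted layers**
>
> INPUT: $G$, $\alpha$, $\varepsilon$, a random partition witnessing $\theta$, a subthreshold $q$
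>
> OUTPUT: a periodic schedule
>
> 1. For each possible partition, form the routine that opens exactly the links inside its parts. Its weight is $\alpha$ times the probability of the partition.
> 2. Put $q'=(1-\varepsilon)q+\varepsilon_1$. Compute a positive leading eigenvector $x$ of $\Gamma(q')-\operatorname{diag}\beta$.
> 3. For $\sigma$ uniform in $[0,L)$, place $v$ in layer $\lfloor(\sigma+\log x_v)/L\rfloor$.
> 4. For each possible layering, form the routine that closes all links between layers and opens every other link $e$ for the first portion $q'_e$ of each period. Its weight is $1-\alpha$ times the probability of the layering.
> 5. Take a large integer $N$. Cycle through the routines forever, running one of weight $w>0$ for $\lfloor wN\rfloor$ periods.

**Proof of Theorem 1(a).** Let $\|P\|$ denote the largest column sum. We first show that every routine satisfies
$$\|P_{s,t}\|\le Ce^{-\rho_0(t-s)}\tag{3}$$
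with $C\ge1$ and $\rho_0>0$ independent of $G$.

*Segments.* Consider a part with at most $M$ nodes. In a unit of time, with probability at least $c=(1-e^{-1/B})^Me^{-B\Delta M}$, it contains no arrow and each of its nodes gets a cure mark. So $\|P_{s,t}\|\le M(1-c)^{\lfloor t-s\rfloor}$.

*Layers.* We have $0<q'\le1$, and for every vector $y$,
$$y^\top\Gamma(q')y\le(1-\varepsilon)\sum_v\beta_vy_v^2+\varepsilon_1B\Delta|y|^2\le(1-\varepsilon/2)\sum_v\beta_vy_v^2.$$
The leading eigenvalue in line 2 is therefore at most $-2\rho$. Its eigenvector is positive by Perron–Frobenius, and $(\Gamma(q')x)_v\le(\beta_v-2\rho)x_v$. In particular $x_u\le Rx_v$ for neighbors $u,v$. So each link joins different layers with probability at most $\varepsilon$.

On one layer, use the norm $\max_v|z_v|/x_v$. The matrices $A(t)-\operatorname{diag}\beta$ have operator norm at most $D$. Over any interval of length $\tau$, the propagator of the linear system in (F3) is the restriction to the layer of
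$$I+\tau(\Gamma(q')-\operatorname{diag}\beta),$$
plus a remainder of norm at most $D^2\tau^2=\rho\tau$. The displayed matrix is nonnegative and maps $x$ to at most $(1-2\rho\tau)x$. Hence the propagator has norm at most $1-\rho\tau$. Since $x$ varies by a factor at most $e^L$ within a layer, $\|P_{s,t}\|\le e^{L+2}e^{-\rho(t-s)}$. This proves (3).

*Rotation.* There are finitely many routines. Take $N$ so large that each run lasts at least $2(\log C)/\rho_0$ and each routine gets at least $1-\varepsilon$ times its weight as its share of time. A complete run of length $t$ then has $\|P\|\le e^{-\rho_0t/2}$. Any interval consists of complete runs and at most two partial ones, so (F1) gives
$$i_v(s,s+T)\le C^2e^{-\rho_0T/2}.$$
The schedule meets $(1-\varepsilon)^3(\alpha\theta+(1-\alpha)q)$. Running the algorithm with $\varepsilon/3$ proves (a). ∎

### 3.2 Extracting Segments from an Arbitrary Schedule

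The converse rests on three lemmas. The first converts extinction into a bound on expected outbreak size. Its proof is in the Appendix.

**Lemma 1.** *Let $p$ be securable and $\varepsilon\in(0,1)$. There is $K\geq1$ such that, for every $G\in\mathcal G$ and all sufficiently large $H$ (depending on $G$), there are random measurable $F'_e(t),b'_v(t)$ on $[0,H]$ with the following properties.*

1. *$F'_e(t)\in[0,1]\cap\varepsilon\mathbb Z$ and $0\le b'_v(t)\le B'$, where $B'$ depends only on $B,\Delta$.*
2. *$\mathbb E\frac1H\int_0^HF'_e\ge p_e-O(\varepsilon)$ and $\mathbb E\frac1H\int_0^Hb'_v\le\beta_v+O(\varepsilon)$.*
3. *For every realization, the epidemic with rates $\gamma_eF'_e$ and $b'_v$ satisfies $\sum_zP_{s,t}(o,z)\le K$ for all $o$ and $0\le s\le t\le H$.*

The second lemma bounds, in terms of a segmentation, the cost of dominating a matrix on all small sets by a diagonal matrix.

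**Lemma 2.** *Let $A=(a_{uv})$ be symmetric, nonnegative and supported on links. Let $x>0$ and $M\ge1$. There are $c\in[0,\infty)^V$ and $\theta\in\Theta_M(G)$ such that every principal submatrix of $\operatorname{diag}c-A$ of order at most $M$ is positive semidefinite, and*
$$\sum_vx_v^2c_v\le\sum_{e=uv}2a_ex_ux_v\sqrt{2\theta_e}.\tag{4}$$

**Proof.** Minimize $\sum_v x_v^2c_v$ subject to $(\operatorname{diag}c-A)_U\succeq0$ for all $U$ with $1\le|U|\le M$. Singletons force $c\ge0$, so the minimum is attained. Large $c$ is strictly feasible. By semidefinite duality there are matrices $X^U\succeq0$, indexed by the nodes of $U$, with
$$\sum_{U\ni v}X^U_{vv}=x_v^2,\qquad \sum_vx_v^2c_v=\sum_{e=uv}2a_e\sum_{U\ni u,v}X^U_{uv}.$$
Put $\mu_v(U)=X^U_{vv}/x_v^2$ for $U\ni v$, and $\mu_v(U)=0$ otherwise. Each $\mu_v$ is a probability distribution, and $X^U_{uv}\le x_ux_v\sqrt{\mu_u(U)\mu_v(U)}$.

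Take independent standard exponential variables $\zeta_U$. Each node $v$ chooses the set $U$ minimizing $\zeta_U/\mu_v(U)$, and nodes with the same choice form a part. Parts have at most $M$ nodes. If $\mu_u(U)\mu_v(U)>0$, both $u$ and $v$ choose $U$ with probability
$$\Big(\sum_{U'}\max\Big\{\frac{\mu_u(U')}{\mu_u(U)},\frac{\mu_v(U')}{\mu_v(U)}\Big\}\Big)^{-1}\ge\frac{\mu_u(U)\mu_v(U)}{\mu_u(U)+\mu_v(U)}.$$
Since $\sum_U(\mu_u(U)+\mu_v(U))=2$, Cauchy–Schwarz gives $\big(\sum_U\sqrt{\mu_u(U)\mu_v(U)}\big)^2\le2\theta_{uv}$. This proves (4). ∎

The third lemma is the core of the argument. The linear mean-field system counts infection paths, and so overcounts nodes reached by many paths. We weight the paths using the vector $c$ of Lemma 2, which lets us bound this overcount by a product of operator norms. For $\eta>0$ define
$$\kappa(\eta)=1-\log\frac{\eta+\sqrt{\eta^2+4}}{2\eta}.$$
Then $\kappa(1)>0.51$, and $1-\eta^{-2}<\kappa(\eta)<1$.

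**Lemma 3.** *Given $\eta,T>0$ and $R\geq1$, there is $M=M(\eta,T,R,B,\Delta)$ with the following property. Consider deterministic rates $a_e(t)\le B$ and $b_v(t)\le B'$ on $[0,T]$, where $A(t)$ takes finitely many values. Let $x>0$ be a unit vector with $x_u\le Rx_v$ for all neighbors $u,v$. Let $\theta(t)\in\Theta_M(G)$ be given by Lemma 2 for $A(t)$ and $x$. Then*
$$1+\log\max_o\sum_zP_{0,T}(o,z)\ \ge\int_0^T\Big[\sum_{e=uv}2a_ex_ux_v\big(\kappa(\eta)-\eta\sqrt{2\theta_e}\big)-\sum_vx_v^2b_v\Big]dt.\tag{5}$$

**Proof.** Write $\kappa=\kappa(\eta)$. Let $M=(\Delta+1)^\ell$, with $\ell$ chosen in Step 3, and let $c(t)$ accompany $\theta(t)$ in Lemma 2.

A *path* $\omega$ consists of successively adjacent nodes $v_0,\dots,v_N$ and jump times $0<t_1<\dots<t_N<T$. Its position at time $t$ is $\omega_t$. Write $\int_\omega b=\int_0^Tb_{\omega_t}(t)\,dt$, and likewise for other functions. Let $d\omega$ be the measure $\prod_ia_{v_{i-1}v_i}(t_i)\,dt_i$, summed over $N$ and the nodes. A path is *present* in a set of arrows if each of its jumps is one of those arrows.

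*Step 1: selecting a path.* Fix $o$ and let $U$ be the ball of radius $\ell$ around $o$, so $|U|\le M$. Give each path the weight
$$W(\omega)=\eta^N\exp\Big(-\eta\int_\omega c\Big).$$
Let $\Pi$ be the Poisson set of arrows. Let $Z_z(\Pi)$ be the total weight of present paths from $o$ to $z$ that stay in $U$.

Cure marks are independent of $\Pi$. Given $\Pi$, node $z$ is thus infected at time $T$ with probability at least $e^{-\int_\omega b}$, for each such path $\omega$. Average this bound with the weights $W(\omega)/Z_z(\Pi)$.

The Mecke formula [18] states that $\mathbb E\sum_{\omega\text{ present}}\Phi(\omega,\Pi)=\int\mathbb E\,\Phi(\omega,\Pi+\omega)\,d\omega$ for measurable $\Phi\ge0$. Here $\Pi+\omega$ is $\Pi$ with the jumps of $\omega$ added as arrows. Together with Jensen's inequality for $1/Z$, it gives
$$P_{0,T}(o,z)\ge\int_{\omega:\,o\to z,\ N\le\ell}\frac{W(\omega)\,e^{-\int_\omega b}}{\mathbb EZ_z(\Pi+\omega)}\,d\omega.\tag{6}$$

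*Step 2: bounding the overcount.* Fix $\omega$ with $N\le\ell$. Let $Z(t)\in\mathbb R^U$ list, by endpoint, the total weight up to time $t$ of the paths from $o$ in $U$ that are present in $\Pi+\omega$. It starts at the basis vector $\mathbf e_o$. Between arrows, $\dot Z_v=-\eta c_vZ_v$. At an arrow $u\to v$, the entry $Z_v$ increases by $\eta Z_u$.

Between the times $t_i$, the mean therefore satisfies
$$\frac d{dt}\mathbb EZ=-\eta\,(\operatorname{diag}c(t)-A(t))_U\,\mathbb EZ.$$
By Lemma 2 its Euclidean norm does not increase there. At time $t_i$ the mean is multiplied by $I+\eta\,\mathbf e_{v_i}\mathbf e_{v_{i-1}}^\top$. The operator norm of this matrix is $(\eta+\sqrt{\eta^2+4})/2=\eta e^{1-\kappa}$. Hence $\mathbb EZ_z(\Pi+\omega)\le(\eta e^{1-\kappa})^N$, and (6) yields
$$\sum_zP_{0,T}(o,z)\ge\int_{\omega_0=o,\ N\le\ell}\exp\Big(-(1-\kappa)N-\int_\omega(b+\eta c)\Big)d\omega.\tag{7}$$

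*Step 3: averaging along a stationary walk.* Let $Q$ be the law of the walk that starts at $v$ with probability $x_v^2$ and jumps from $v$ to $u$ at rate $a_{uv}(t)x_u/x_v$. Its total jump rate is $\lambda_v(t)=(A(t)x)_v/x_v\le B\Delta R$. Detailed balance holds at every time, so $Q(\omega_t=v)=x_v^2$ for all $t$.

Given its start, the walk has density $(x_{\omega_T}/x_{\omega_0})e^{-\int_\omega\lambda}$ with respect to $d\omega$. Averaging (7) with the weights $x_o^2$ gives
$$\max_o\sum_zP_{0,T}(o,z)\ge\mathbb E_Q\big[e^{Y-\eta\int_\omega c};\,N\le\ell\big],$$
where
$$Y=\log\frac{x_{\omega_0}}{x_{\omega_T}}+\int_\omega(\lambda-b)-(1-\kappa)N.$$
By Jensen's inequality and $c\ge0$, the logarithm of the right side is at least
$$\log Q(N\le\ell)+\mathbb E_Q[Y\mid N\le\ell]-\frac{\eta\,\mathbb E_Q\int_\omega c}{Q(N\le\ell)}.\tag{8}$$

Under $Q$, the count $N$ is dominated by a Poisson variable of mean $B\Delta RT$. Also $|Y|\le C(T+N)$ with $C=C(\eta,R,B,\Delta)$, and $\mathbb E_Q\int_\omega c\le\sqrt2B\Delta T$ by (4). So we can choose $\ell$, depending only on $\eta,T,R,B,\Delta$, such that (8) is at least
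$$\mathbb E_QY-\eta\,\mathbb E_Q\int_\omega c-1.$$

By stationarity the logarithm in $Y$ has mean zero, and $\mathbb E_QN=\mathbb E_Q\int_\omega\lambda=\int_0^Tx^\top Ax\,dt$. Therefore
$$\mathbb E_QY-\eta\,\mathbb E_Q\int_\omega c=\int_0^T\Big[\kappa\,x^\top Ax-\sum_vx_v^2(b_v+\eta c_v)\Big]dt.$$
Now (4) gives (5). ∎

### 3.3 Characterizing Securable Demands

**Proof of Theorem 1(b).** Fix $\eta,\chi>0$ and $0<k_0<k:=\kappa(\eta)-\chi$. Put $\Lambda=\eta^2/(2\chi)$. We will find a segmentable $\theta$ and a subthreshold $q$ with
$$k_0p\le\Lambda\theta+q.\tag{9}$$
The choice $\eta=1$, $\chi=k_0=1/4$ gives (1). The choice $\eta^2=2/\delta$, $\chi=\delta/2$, $k_0=1-\delta$ gives (2).

Let $\varepsilon$ be small and take $K$ from Lemma 1. Put $T=(1+\log K)/\varepsilon$ and $R=\sqrt{\Delta/\varepsilon}$, and take $M$ from Lemma 3. None of these depends on the network. Fix $G$, and take $F',b'$ from Lemma 1 with $H$ a large multiple of $T$.

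Let $\mathcal W$ be the set of pairs $(m,w)$ in which $m$ is a probability vector on $V$ and $0\le w_{uv}\le\sqrt{m_um_v}$ for each link. It is compact and convex, and $\sum_e2\gamma_ew_e\le B\Delta$ on it. We claim that for each $(m,w)\in\mathcal W$, some $\theta\in\Theta_M(G)$ satisfies
$$\sum_e2\gamma_ew_e(kp_e-\Lambda\theta_e)-\sum_vm_v\beta_v\le O(\varepsilon).\tag{10}$$

We first smooth $m$. Let $J$ be the symmetric stochastic matrix with $J_{uv}=1/\Delta$ on links and its remaining mass on the diagonal. Put $m'=(1-\varepsilon)\sum_{j\ge0}\varepsilon^jJ^jm$. This is a positive probability vector with $m'\ge(1-\varepsilon)m$ and $m'\ge\varepsilon Jm'$. Hence $x=\sqrt{m'}$ satisfies the hypothesis of Lemma 3, and
$$y_{uv}:=\frac{(1-\varepsilon)w_{uv}}{x_ux_v}\in[0,1].$$

Split $[0,H]$ into windows of length $T$. Apply Lemma 3 in each window to the rates $a_e=\gamma_ey_eF'_e$ and $b'_v$. By monotonicity and Lemma 1, the left side of (5) is at most $1+\log K=\varepsilon T$. The inequality $\eta\sqrt{2\theta}\le\chi+\Lambda\theta$ and the bound $F'\le1$ now give, in each window,
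$$\frac1T\int\Big[(1-\varepsilon)\sum_e2\gamma_ew_e\big(kF'_e(t)-\Lambda\theta_e(t)\big)-\sum_vm'_vb'_v(t)\Big]dt\le\varepsilon.$$
Average over the windows and over the randomness of $F',b'$. The average of $\theta(t)$ lies in $\Theta_M(G)$ by convexity. Property 2 of Lemma 1 and $\sum_v m'_v\beta_v\le\sum_v m_v\beta_v+\varepsilon B$ then give (10).

The left side of (10) is affine in $(m,w)$ for fixed $\theta$, and affine in $\theta$ for fixed $(m,w)$. By the minimax theorem, a single $\theta\in\Theta_M(G)$ satisfies (10) for all $(m,w)\in\mathcal W$.

Put $\tilde q=(kp-\Lambda\theta)_+$. For any unit vector $x$, apply (10) with $m_v=x_v^2$ and $w_{uv}=|x_ux_v|\,\mathbf 1\{\tilde q_{uv}>0\}$. Since $\beta_v\ge1/B$, this gives
$$x^\top\Gamma(\tilde q)x\le(1+O(\varepsilon))\sum_v\beta_vx_v^2.$$
For $\varepsilon$ small enough, independently of $G$, the demand $q=(k_0/k)\tilde q$ is subthreshold. It satisfies (9). ∎

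## 4 Power of MTD against Fast Attacks

In this section $\gamma_e\equiv\gamma$ and $\beta_v\equiv\beta$. Let $\varphi$ be the supremum of the constant segmentable demands. It depends only on the graphs in $\mathcal G$.

**Theorem 2.** *For every bounded-degree family of undirected networks with homogeneous rates,*
$$\varphi\le\pi^*\le\Big(1+\frac{2\beta}{\gamma}\Big)\varphi.$$

### 4.1 Characterizing Power by Segmentation Alone

A *pseudoforest* is a graph with at most one cycle in each component.

**Lemma 4.** *A pseudoforest with degrees at most $\Delta$ has a random partition, with parts bounded in terms of $\varepsilon$ and $\Delta$, that separates the ends of each link with probability at most $\varepsilon$.*

**Proof.** Let $L=\lceil1/\varepsilon\rceil$. In each component, measure depth from its cycle, or from any node if it is a tree. Delete the non-cycle links whose deeper end has depth $j$ modulo $L$, for uniform $j$. From a cycle of length $n\ge2L$, delete $\lfloor n/L\rfloor$ links so as to leave arcs of fewer than $2L$ nodes, and rotate this pattern uniformly. Each link is deleted with probability at most $1/L$. The remaining components have at most $2L(\Delta+1)^L$ nodes. ∎

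**Proof of Theorem 2.** The lower bound is Theorem 1(a). For the upper bound, let the constant demand $\pi$ be securable. Take $F',b'$ from Lemma 1, with $H$ a multiple of $T=(1+\log K)/\varepsilon$, and reverse time. By (F2), all *column* sums of $P$ are now at most $K$.

Consider one window of length $T$, written as $[0,T]$. Let $\xi^o$ start from $\{o\}$ at time $0$. Define a measure $\nu_t$ on sets of nodes, and two derived quantities, by
$$\nu_t(\{S\})=\sum_o\Pr(\xi^o_t=S),\qquad f_v(t)=\nu_t(v\in S),\qquad y_{uv}(t)=\frac{\nu_t(u\in S,\ v\notin S)}{f_v(t)}.$$
Then $f_v(0)=1$ and $e^{-B'T}\le f_v\le K$. The forward equation reads
$$\frac d{dt}\log f_v=\gamma\sum_uF'_{uv}y_{uv}-b'_v.$$
Let $Y_{uv}$ be the average of $F'_{uv}y_{uv}$ over time, windows and the randomness of $F',b'$. Integrating the last equation gives
$$\sum_uY_{uv}\le r:=\frac{\beta+O(\varepsilon)}\gamma.\tag{11}$$

At each time $t$, give every set $S$ an independent exponential clock of rate $\nu_t(\{S\})$. Each node chooses the earliest set containing it. Neighbors $u,v$ choose differently with probability
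$$\frac{\nu_t(S\text{ contains exactly one of }u,v)}{\nu_t(S\text{ contains at least one of }u,v)}\le y_{uv}+y_{vu}.$$

Node $v$ chooses a set larger than $M$ with probability $\nu_t(v\in S,\ |S|>M)/f_v$. Split the sources $o$ according to whether they lie within distance $\ell$ of $v$. By (F3) and Markov's inequality, this probability is at most
$$e^{B'T}\Big[\sum_{j>\ell}\frac{(B\Delta T)^j}{j!}+\frac{(\Delta+1)^\ell e^{B\Delta T}}M\Big].$$
This is at most $\varepsilon$ for suitable $\ell$ and $M$, independent of $G$.

Make singletons of the nodes that choose a set larger than $M$, and group the others by their choice. This gives $\theta(t)\in\Theta_M(G)$ with $\theta_{uv}(t)\ge1-y_{uv}-y_{vu}-2\varepsilon$. Multiplying by $F'_{uv}\le1$ and averaging, we obtain a segmentable $\theta$ with
$$\pi-O(\varepsilon)\le\theta_{uv}+Y_{uv}+Y_{vu}.$$

By (11), each node $v$ can select at most one incident link, selecting $uv$ with probability $Y_{uv}/r$. The selected links form a pseudoforest, which contains $uv$ with probability at least $(Y_{uv}+Y_{vu})/(2r)$. Lemma 4 gives a segmentable $\theta'$ with $2r\theta'_{uv}\ge(1-\varepsilon)(Y_{uv}+Y_{vu})$.

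The mixture $(\theta+2r\theta')/(1+2r)$ is segmentable, so $\varphi\ge(\pi-O(\varepsilon))/(1+2r)$. Let $\varepsilon\to0$. ∎

### 4.2 Consequences

**Corollary 1.** *A bounded-degree family has $\pi^*=1$ for all $\beta,\gamma>0$ if and only if $\varphi=1$. This holds for every bounded-degree family excluding a fixed minor, and in particular for planar ones.*

**Proof.** The equivalence follows from Theorem 2. Graphs with no $K_h$ minor have random partitions into parts of diameter at most $D$, measured in the graph, that cut each link with probability at most a constant times $h/D$ [19]. With bounded degrees, these parts have bounded size. ∎

Movement is essential here. A family of unbounded size contains arbitrarily long paths, and the epidemic on $\mathbb Z$ survives when the infection rate exceeds twice the cure rate [17]. So the static defense $F\equiv\pi$, $b\equiv\beta$ fails on such a family whenever $\pi>2\beta/\gamma$.

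**Corollary 2.** *Let $\mathcal G$ consist of $d$-regular graphs of unbounded girth, with $d\ge3$, and put $r=\beta/\gamma$. Then $\varphi=2/d$ and*
$$\min\{d,\max\{2,r\}\}\ \le\ d\,\pi^*\ \le\ \min\Big\{2+4r,\ \inf_{0<\delta<1}\frac{r+4\delta^{-2}}{1-\delta}\Big\}.$$

**Proof.** If the girth exceeds $M$, the parts induce forests. Then $\sum_e\theta_e\le|V|$, so the mean of $\theta$ is at most $2/d$.

Conversely, weight $1/d$ on each incident node–link pair is a fractional matching in the bipartite incidence graph, and hence a mixture of matchings. The matched links form a random pseudoforest containing each link with probability $2/d$. Lemma 4 gives $\varphi=2/d$.

The constant $\min\{1,r/d\}$ is subthreshold. Testing Definition 1 with constant $x$ shows that every subthreshold demand has mean at most $r/d$. Now apply Theorem 1(a), Theorem 2 and the average of (2) over links. ∎

Thus $d\pi^*\to2$ as $r\to0$, while $d\pi^*/r\to1$ as $r\to\infty$ with $r\le d$.

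The two mechanisms can also be needed together. Take $r=d$ and attach $d^4$ leaves to every node of these graphs. Then $\varphi\le2/d$, and no constant above $1/d$ is subthreshold, because $\lambda_1\ge d^2$. Yet $\pi^*\ge1/2$: apply Theorem 1(a) with $\alpha=1/2$, $\theta$ the indicator of the leaf links and $q$ the indicator of the original links.

## 5 Limitations of the Model

First, the networks are undirected with bounded degrees, and links close in both directions at once. Symmetry is used throughout the converse.

Second, the schedule cannot react to the infection. The attacker chooses when and where to strike, but does not control the defender's schedule.

Third, Algorithm 1 needs control of individual links, ignores switching costs and may have a period that grows with the network. For a defender confined to a fixed list of configurations, as in [1], our upper bounds apply but need not be attained.

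Fourth, Theorem 1 does not determine $\pi^*$ exactly, and we do not claim that 12 is the best constant. The segment size in the converse is independent of the network, but depends on $B$, $\Delta$, the accuracy $\delta$ and the convergence rate $\iota$.

## 6 Conclusion

For the stochastic epidemic on undirected networks with bounded degrees and rates, we have characterized up to a universal constant the link availability that proactive MTD can sustain. A mixture of rotating segmentation and dilution is always within that constant of optimal. For homogeneous rates and a common availability, segmentation alone becomes optimal as attacks get faster. Directed networks and the exact value of $\pi^*$ at intermediate rates remain open.

## References

[1] Y. Han, W. Lu, S. Xu. Characterizing the power of moving target defense via cyber epidemic dynamics. *HotSoS*, 2014. arXiv:1404.6785.

[2] A. Ganesh, L. Massoulié, D. Towsley. The effect of network topology on the spread of epidemics. *INFOCOM*, 2005.

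[3] P. Paré, C. Beck, A. Nedić. Epidemic processes over time-varying networks. arXiv:1609.05128.

[4] M. Ogura, V. Preciado. Stability of spreading processes over time-varying large-scale networks. *IEEE Trans. Netw. Sci. Eng.*, 2016.

[5] L. Speidel, K. Klemm, V. Eguíluz, N. Masuda. Temporal interactions facilitate endemicity in the susceptible-infected-susceptible epidemic model. arXiv:1602.00859.

[6] A. Linker, D. Remenik. The contact process with dynamic edges on $\mathbb Z$. arXiv:1905.02641.

[7] M. Seiler, A. Sturm. Contact process in an evolving random environment. arXiv:2203.16270.

[8] A. Deshayes, R. Marchand. The contact process can survive on a slightly subcritical dynamical percolation cluster. arXiv:2602.19794.

[9] Z. Dvořák. Sublinear separators, fragility and subexponential expansion. *European J. Combin.*, 2016.

[10] G. Elek. Planarity can be verified by an approximate proof labeling scheme in constant-time. *J. Combin. Theory A*, 2022.

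[11] H. Vanneuville. Exponential decay of the volume for Bernoulli percolation: a proof via stochastic comparison. arXiv:2304.12110.

[12] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

[13] C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.

[14] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.

[15] D. Griffeath. The binary contact path process. *Ann. Probab.*, 1983.

[16] R. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.*, 1995.

[17] T. Liggett. *Interacting Particle Systems*. Springer, 1985.

[18] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[19] I. Abraham, C. Gavoille, A. Gupta, O. Neiman, K. Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. *STOC*, 2014.

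## Appendix

**Proof of Lemma 1.** Take schedules that secure $p$. Choose $T_1\ge1$ with $\iota(T_1)\le\varepsilon$, and put $h=\varepsilon e^{-B\Delta T_1}/T_1\le1$.

Reverse the schedule on $[0,H]$ by setting $\hat F(t)=F(H-t)$ and $\hat b(t)=b(H-t)$. After time $H$, put $\hat F=0$ and $\hat b=1$. Conditionally on the schedule, let $\xi$ be the epidemic with these rates, and define
$$\psi_t(S)=\mathbb E\Big[\exp\Big(-h\int_t^\infty|\xi_r|\,dr\Big)\ \Big|\ \xi_t=S\Big],\qquad\psi_t(v)=\psi_t(\{v\}).$$
We need four properties of $\psi$.

**(i)** $\psi_t(S)\psi_t(v)\le\psi_t(S\cup\{v\})\le\psi_t(S)$.

The upper bound is monotonicity. For the lower bound, (F1) gives $|\xi^{S\cup\{v\}}|\le|\xi^S|+|\xi^{\{v\}}|$. The two resulting exponentials both decrease in the arrows and increase in the cure marks. They are therefore positively correlated, by the Harris inequality for Poisson processes [18].

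**(ii)** $\psi_t(v)\ge\psi_*:=1/(B(B+B\Delta+1))$.

View $\psi$ as the probability of avoiding a killing that occurs at rate $h$ per infected node. Killing is avoided if, at $v$, a cure mark precedes both the first outgoing arrow and the first killing. This has probability at least $\psi_*$.

**(iii)** $1/\psi_t(S)\ge(1+h/B)^{|S|}\ge h|S|/B$.

Each node of $S$ stays infected until its first cure mark. These waiting times are independent, and each dominates an exponential variable of rate $B$.

**(iv)** Averaged over the schedule, $\mathbb E(1-\psi_t(v))\le2\varepsilon$ for $t\le H-T_1$.

By (F2), the process started from $v$ at time $t$ is alive at time $t+T_1$ with probability $i_v(H-t-T_1,H-t)\le\varepsilon$. The complementary event contributes at most $h\,\mathbb E\int_t^{t+T_1}|\xi_r|\,dr\le\varepsilon$, by (F3).

Now define
$$F'_{uv}(t)=\varepsilon\Big\lfloor\frac{\hat F_{uv}(t)\,\psi_t(u)\,\psi_t(v)}\varepsilon\Big\rfloor,\qquad b'_v(t)=\frac{\hat b_v(t)}{\psi_t(v)}.$$
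Property 1 holds with $B'=B/\psi_*$. Moreover,
$$\hat F_{uv}-F'_{uv}\le\varepsilon+(1-\psi_t(u))+(1-\psi_t(v)),\qquad b'_v-\hat b_v\le B'(1-\psi_t(v)).$$
Since the schedule meets $p$, property 2 follows from (iv) for large $H$.

For property 3, let $j(S,S')$ and $j'(S,S')$ be the jump rates at time $t$ of the reversed and the modified epidemic. Let $\mathcal L'$ be the generator of the modified one. For almost every $t$, the backward equation is
$$\partial_t\psi(S)+\sum_{S'}j(S,S')\big(\psi(S')-\psi(S)\big)=h|S|\psi(S).$$
It implies
$$(\partial_t+\mathcal L')\frac1\psi(S)=-\frac{h|S|}{\psi(S)}+\sum_{S'}\frac{\psi(S)-\psi(S')}{\psi(S)}\Big(\frac{j'(S,S')}{\psi(S')}-\frac{j(S,S')}{\psi(S)}\Big).$$
By (i), every summand is nonpositive:

* If $S'=S\cup\{v\}$, then $\psi(S')\le\psi(S)$ and $j'\le j\,\psi(v)\le j\,\psi(S')/\psi(S)$.
* If $S'=S\setminus\{v\}$, then $\psi(S')\ge\psi(S)$ and $j'=j/\psi(v)\ge j\,\psi(S')/\psi(S)$.

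So $1/\psi_t(\xi'_t)$ is a supermartingale for the modified epidemic $\xi'$. Starting from $\xi'_s=\{o\}$ and using (iii) and (ii),
$$\sum_zP_{s,t}(o,z)=\mathbb E|\xi'_t|\le\frac Bh\,\mathbb E\frac1{\psi_t(\xi'_t)}\le\frac B{h\psi_*}=:K.$$
This constant does not depend on $G$, $H$ or the realization of the schedule. ∎
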